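\documentclass{llncs}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,tikz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{On the Weights that Admit a\\ Sparse Wasserstein Barycenter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Uniform measures on $n$ points each may or may not have a Wasserstein barycenter with only $n$ support points. Borgwardt and Patterson showed that finding such a sparse barycenter is hard for three equally weighted measures in the plane. We ask \emph{for which weights} one exists. For three measures we give a complete answer: in the reciprocals of the weights, the possible sets are exactly the closed rational polygonal subsets of the open triangle whose boundary approaches the sides only at the corners. All of them occur in the plane. The optimal transport plan of three planar measures can change $2^{\Omega(n)}$ times along a segment of weights, and it is $\Pi_2^p$-complete to decide whether all weights admit a sparse barycenter. For four measures, the only suitable weight vector can be irrational. For arbitrarily many planar measures, the suitable weights can encode any bounded system of non-strict polynomial inequalities, and deciding whether there are any is complete for the existential theory of the reals. The proofs rest on one construction, in which planar measures simulate a parametric set partitioning problem exactly, for all positive weights at once.
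\end{abstract}

\section{Introduction}

Wasserstein barycenters are weighted averages of probability measures with respect to optimal transport. Given measures $P_1,\dots,P_m$ on $\R^d$ and a weight vector $\lambda$ in the open simplex $\Delta_m=\{\lambda\in\R^m:\lambda_i>0,\ \sum_i\lambda_i=1\}$, a \emph{barycenter} is a probability measure $P$ that minimizes
\[ \sum_{i=1}^m\lambda_iW_2(P,P_i)^2, \]
where $W_2$ is the quadratic Wasserstein distance \cite{ac}. In applications such as shape interpolation, the measures stay fixed and the weights vary.

For measures of finite support, a barycenter can be computed in polynomial time in fixed dimension \cite{ab1}, while the problem is NP-hard in general \cite{ab2}. Asking for a barycenter of small support makes it hard already for $m=3$ and $d=2$ \cite{bp}. These results concern one given weight vector. In this paper, we study how the existence of a sparse barycenter depends on the weights.

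\subsection{Discrete Barycenters}

Throughout, \emph{uniform measures} $P_1,\dots,P_m$ are measures that each place mass $1/n$ on $n$ distinct rational points, for a common $n$. Let $S^*=\supp(P_1)\times\dots\times\supp(P_m)$ be the set of \emph{tuples}. After multiplying all masses by $n$, a \emph{plan} is a point of the polytope
\[ \Pi=\Big\{w\in\R_{\ge0}^{S^*}:\sum_{s:\,s_i=p}w_s=1\text{ for all $i$ and all }p\in\supp(P_i)\Big\}. \]
The plan \emph{uses} $s$ if $w_s>0$. A tuple $s$ has weighted mean $\bar s=\sum_i\lambda_is_i$ and cost
\begin{equation}\label{eq:cost}
c_\lambda(s)=\min_{y\in\R^d}\sum_i\lambda_i\|y-s_i\|^2=\sum_{i<j}\lambda_i\lambda_j\|s_i-s_j\|^2,
\end{equation}
where the minimum is attained only at $y=\bar s$; see \cite{bp}. A plan is \emph{optimal} if it minimizes $\sum_sc_\lambda(s)w_s$. The barycenters are exactly the measures $\frac1n\sum_sw_s\delta_{\bar s}$ with $w$ optimal \cite{ac,abm}.

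The constraint matrix of $\Pi$ has $mn$ rows and $m$ ones per column. By Cramer's rule and Hadamard's inequality,
\begin{equation}\label{eq:den}
\text{the entries of a vertex of $\Pi$ have a common denominator of at most $m^{mn}$.}
\end{equation}

\subsection{Sparse Barycenters and Their Weights}

Different tuples used by an optimal plan have different weighted means. Otherwise, exchange an entry in which they differ. This preserves their total cost as measured from the common mean and moves both means away from that point, so the cost drops by \eqref{eq:cost}. Hence a barycenter has at least $n$ support points, and it has exactly $n$ if and only if its plan is integral. We call such a barycenter \emph{sparse}. Integral plans, also known as Monge solutions, are vertices of $\Pi$. Our object of study is the \emph{sparse locus}
\[ \Lambda=\{\lambda\in\Delta_m: P_1,\dots,P_m\text{ have a sparse barycenter for the weights }\lambda\}. \]

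If $m=2$, then $\Lambda=\Delta_2$ by the Birkhoff--von Neumann theorem, and the optimal plans do not depend on $\lambda$. If $d=1$, then $\Lambda=\Delta_m$ by sorting. The closest earlier results concern the center of $\Delta_3$ for $d=2$. Borgwardt and Patterson \cite{bp} prove their hardness result at this point, and Emami and Pass \cite{ep} give an example with $n=3$ in which it lies outside $\Lambda$. We are not aware of earlier work on the set $\Lambda$ itself. We ask which sets occur as sparse loci, and we consider the two associated decision problems.

\medskip
\noindent\textbf{Some Weight Problem [SWP]}

\noindent\textbf{Input:} Uniform measures $P_1,\dots,P_m$ in $\Q^2$

\noindent\textbf{Decide:} Is there a sparse barycenter for some $\lambda\in\Delta_m$?

\medskip
\noindent\textbf{All Weights Problem [AWP]}

\noindent\textbf{Input:} Uniform measures $P_1,\dots,P_m$ in $\Q^2$

\noindent\textbf{Decide:} Is there a sparse barycenter for every $\lambda\in\Delta_m$?

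\subsection{Outline of the Paper}

Section \ref{sec:results} states the results and the simulation theorem from which they follow. Section \ref{sec:forests} constructs three forests in the square grid. Section \ref{sec:bary} determines the barycenters of the measures built on them, which proves the simulation theorem. We apply it to the shape of the sparse locus in Section \ref{sec:shape} and to questions of complexity in Section \ref{sec:complexity}. Section \ref{sec:open} lists open questions.

\section{Results and the Strategy of the Proof}\label{sec:results}

\subsection{Results}

For three measures, the natural coordinates are the normalized reciprocals $a=\rho(\lambda)$, given by
\begin{equation}\label{eq:rho}
a_k=\frac{1/\lambda_k}{1/\lambda_1+1/\lambda_2+1/\lambda_3}=\frac{\lambda_i\lambda_j}{\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3},\qquad\{i,j,k\}=\{1,2,3\}.
\end{equation}
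The map $\rho$ is a homeomorphism of $\Delta_3$ and is its own inverse. Below, polytopes include points and segments.

\begin{theorem}[Sparse Loci of Three Measures]\label{thm:three}
Let $d\ge2$. A set $\Lambda\subseteq\Delta_3$ is the sparse locus of three uniform measures in $\Q^d$ if and only if $R=\rho(\Lambda)$ has the following two properties.
\begin{enumerate}
\item[(i)] $R$ is the intersection of $\Delta_3$ with a finite union of rational polytopes.
\item[(ii)] Every point on a side of the triangle, other than a corner, has a neighborhood $U$ such that $U\cap\Delta_3$ is contained in $R$ or disjoint from $R$.
\end{enumerate}
\end{theorem}

For example, a sparse barycenter may exist for equal weights and for no others. The locus can have any number of components and holes. It can be the segment $\{\lambda_1=\lambda_2\ge\lambda_3\}$, but by (ii) it can be neither $\{\lambda_1=\lambda_2\}$ nor $\{\lambda_1\le\lambda_2\}$.

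The dependence on the weights can be intricate even for few support points. Call a plan \emph{essential} if it is the unique optimal plan for some $\lambda$.

\begin{theorem}[Number of Essential Plans]\label{thm:exp}
For every $N\ge1$, there are three uniform measures in $\Z^2$, with $n=O(N)$ and coordinates of $O(N)$ bits, that have more than $2^N$ essential plans along the segment $\lambda_2=\lambda_3$. Conversely, three uniform measures in $\Z^2$ with coordinates of $b$ bits have at most $2^{O(n+b)}$ essential plans.
\end{theorem}

By Theorem \ref{thm:three}, a nonempty sparse locus of three measures contains a rational point. This fails for four measures. For many measures, we obtain a universality theorem in the spirit of Mn\"ev \cite{mn}.

\begin{theorem}[Sparse Loci of Many Measures]\label{thm:many}
Let $f_1,\dots,f_r$ be integer polynomials and let $Z=\{\xi\in[\frac12,2]^N:f_1(\xi)\ge0,\dots,f_r(\xi)\ge0\}$. There are uniform measures $P_1,\dots,P_m$ in $\Q^2$ for which
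\[ \lambda\mapsto(\lambda_1/\lambda_{N+1},\dots,\lambda_N/\lambda_{N+1}) \]
is a homeomorphism from $\Lambda$ onto $Z$. Further, there are four uniform measures in $\Q^2$ that have a sparse barycenter exactly when $\lambda$ is proportional to $(\sqrt2,1,\sqrt2,1)$.
\end{theorem}

Recall that $\Pi_2^p=\mathrm{coNP}^{\mathrm{NP}}$, and that $\exists\R$ is the class of problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over $\R$.

\begin{theorem}\label{thm:awp}
AWP is $\Pi_2^p$-complete for $m=3$.
\end{theorem}

\begin{theorem}\label{thm:swp}
SWP is NP-complete for $m=3$, and $\exists\R$-complete when $m$ is part of the input.
\end{theorem}

Thus AWP is not in NP unless the polynomial hierarchy collapses, and SWP is not in NP unless $\mathrm{NP}=\exists\R$.

\subsection{Strategy of the Proof}

Partition $\{1,\dots,m\}$ into three nonempty groups $G_1,G_2,G_3$. Let $E$ be the set of \emph{cross pairs}, that is, unordered pairs $ij$ of indices from different groups. For $m=3$, every pair is a cross pair. We simulate the following family of linear programs.

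\medskip
\noindent\textbf{Parametric Set Partitioning [PSP]}

\noindent\textbf{Input:} Groups $G_1,G_2,G_3$, a $0/1$ matrix $M$ without zero columns, and a rational cost vector $\ell_{ij}\ge0$ for each $ij\in E$

\noindent\textbf{Program at $\lambda$:} Minimize $\sum_{ij\in E}\lambda_i\lambda_j\,\ell_{ij}^Tx$ over $Q=\{x\ge0:Mx=\one\}$.
\medskip

An \emph{anchor} for $e\in E$ is a point $x\in Q$ with $\ell_{e'}^Tx=0$ for all $e'\ne e$. An instance is \emph{anchored} if every cross pair has an anchor. Let $|M|$ be the number of ones in $M$. The \emph{width} of $M$ is the maximum, over all rows $r$, of the number of columns that have a one in some row $\le r$ and in some row $\ge r$.

\begin{theorem}[Simulation]\label{thm:sim}
From an anchored instance of PSP, one can construct in polynomial time uniform measures $P_1,\dots,P_m$ in $\Q^2$ for which there is an injective affine map $x\mapsto w(x)$ from $Q$ to $\Pi$ with the following properties.
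\begin{enumerate}
\item The plan $w(x)$ is integral if and only if $x$ is integral.
\item For every $\lambda\in\Delta_m$, the optimal plans are exactly the plans $w(x)$ with $x$ optimal for the program at $\lambda$.
\end{enumerate}
If $M$ has width $\beta$, then $n=O(m^2\beta^2|M|)$.
\end{theorem}

We first write $Q$ as the set of fractional solutions of a three-dimensional matching problem. This step is a variant of familiar copying gadgets \cite{do,gj}. In particular, De Loera and Onn \cite{do} showed that three-way transportation problems with freely chosen costs and marginals can express all linear programs. Here the costs must be squared distances in the plane, and one point configuration must work for all weights.

We then draw each element of the matching problem as a tree in the square grid. The edges of these trees are a flattened form of the triangle paths of \cite{bp,sw}. They pass mass to one end or the other, as in the graph orientation gadgets of \cite{hi}. Trees of different colors can cross without interacting, so the matching problem need not be planar.

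Finally, small displacements perpendicular to the edges produce the costs $\ell_{ij}$ with no error term. The anchors ensure that one choice of displacements is small enough for all $\lambda$, however close to the boundary of $\Delta_m$.

\section{Three Forests in the Grid}\label{sec:forests}

In this section and the next, we fix an anchored instance of PSP. Note that $Q$ is nonempty and that all its points have entries in $[0,1]$.

\subsection{From Set Partitioning to Triples}

A \emph{triple system} consists of elements with colors $1,2,3$ and a set $T$ of triples, each containing one element of each color. A \emph{fractional matching} is a vector $y\in\R_{\ge0}^T$ that sums to exactly $1$ over the triples containing any given element. Given a numbering of $T$, an element is \emph{active} at $t$ if it lies in a triple $t'\le t$ and in a triple $t''\ge t$.

\begin{lemma}\label{lm:triples}
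One can construct a triple system with $|T|=3|M|$ and an affine bijection from $Q$ to its fractional matchings, such that every $y_t$ has the form $x_c$ or $1-x_c$ for a column $c$, and every $x_c$ equals some $y_{t(c)}$. At most $W=5\beta+3$ elements are active at any triple.
\end{lemma}

\begin{proof}
For each row $r$, create elements $e_r^1,e_r^2,e_r^3$; superscripts denote colors. For a column $c$ with ones in rows $r_1<\dots<r_p$, create new elements $g_h^1,g_h^2,g_h^3$ and the triples
\[ (e^1_{r_h},e^2_{r_h},g^3_h),\qquad(g^1_h,g^2_h,e^3_{r_h}),\qquad(g^1_h,g^2_{h+1},g^3_h)\qquad(1\le h\le p), \]
where $g^2_{p+1}=g^2_1$. The equations of the new elements say that all triples of the first two kinds have a common value $x_c$, and those of the third kind have value $1-x_c$. The equation of each $e_r^k$ then reads $(Mx)_r=1$. This gives the bijection.

Number the triples in the order of their rows $r_h$. At a triple of row $r$, the active elements are among $e_r^1,e_r^2,e_r^3$ and at most five elements from each column with $r_1\le r\le r_p$. \qed
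\end{proof}

Since a fractional matching $y$ exists, every element lies in a triple, and each color has the same number $\sum_ty_t$ of elements.

\subsection{Construction of the Forests}

\begin{lemma}\label{lm:forests}
One can construct pairwise edge-disjoint forests $F_1,F_2,F_3$ in the grid graph on $\Z^2$, with $O(|T|W^2)$ edges, such that the following hold.
\begin{enumerate}
\item The trees of $F_k$ correspond bijectively to the elements of color $k$.
\item The vertices common to all three forests are distinct points $z_t$, $t\in T$. The point $z_t$ is a leaf of the trees of the three elements of $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first treat each color separately, by standard river routing. We draw vertex-disjoint paths, one per element, so that $o_t=((W+1)t,0)$ lies on the path of the element that belongs to triple $t$.

Fix an order of the elements of this color. On the vertical line through $o_t$, place those active at $t$ at consecutive integer heights in this order, with the element of $t$ at height $0$. The elements active at both $t$ and $t+1$ appear in the same order on the two lines. Let them run horizontally through the $W$ columns in between, and let each make its one vertical move in a column of its own. Those that rise move first, from top to bottom. Those that descend move next, from bottom to top. A moving element never reaches the current height of another one, so the paths are disjoint. All heights lie in $[-W,W]$, which gives the bound on the number of edges.

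Now scale the three drawings by $4$, and shift those of colors $1,2,3$ by $(1,1)$, $(2,2)$, $(-1,-1)$, respectively. They now use grid lines with coordinates congruent to $1$, $2$, and $3$ modulo $4$, respectively. Put $z_t=4o_t$. In coordinates centered at $z_t$, add the following paths of two legs to colors $1$, $2$, $3$:
\[ (1,1)\to(0,1)\to(0,0),\quad(2,2)\to(2,0)\to(0,0),\quad(-1,-1)\to(0,-1)\to(0,0). \]
Each first leg is a proper initial piece of a scaled grid edge at the shifted copy of $o_t$. So it is either already part of the path through that point, or it meets the drawing of its color only at that point. Each second leg lies on a line with coordinate divisible by $4$, and meets the lines of its color only at its start. Hence we obtain edge-disjoint forests in which $z_t$ is a leaf of the correct trees.

A vertex of all three forests is incident to edges of all three colors, so to two collinear edges of different colors. Such edges belong to second legs, and these meet only at the points $z_t$. \qed
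\end{proof}

\subsection{The Support Sets}

Scale the forests by $4|E|+4$, and call the images of their edges \emph{segments}. From now on, we regard $F_1,F_2,F_3$ as forests in the grid graph on $2\Z^2$. Thus edges have length $2$, and their midpoints are integer points. We call the $z_t$ \emph{junctions}, and we call the midpoint of an edge of $F_k$ a \emph{$k$-midpoint}. Define
\[ A_k=\{\text{vertices of }F_k\}\cup\{l\text{-midpoints}:l\ne k\}; \]
see Figure \ref{fig:sets}. Because the forests are edge-disjoint, $A_k$ contains no $k$-midpoint. Its size is the number of trees of $F_k$ plus the total number of edges of the three forests. So the three sets have the same size $n=O(m^2\beta^2|M|)$.

For $i\in G_k$, the measure $P_i$ will be uniform on a slightly displaced copy of $A_k$. We always name support points by their positions before the displacement.

\begin{figure}[t]
\centering
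\begin{tikzpicture}[scale=0.95,every node/.style={draw,fill=white,rounded corners,inner sep=2pt,font=\scriptsize}]
\draw[very thick,blue] (-2,0)--(0,0);
\draw[very thick,red] (0,0)--(0,2);
\draw[very thick,cyan] (0,0)--(2,0);
\node at (0,0){123};\node at (-1,0){23};\node at (-2,0){1};
\node at (0,1){13};\node at (0,2){2};\node at (1,0){12};\node at (2,0){3};
\draw[very thick,blue] (4,0)--(8,0);
\draw[very thick,red] (6,-2)--(6,2);
\node at (6,0){12};\node at (5,0){23};\node at (7,0){23};
\node at (4,0){1};\node at (8,0){1};
\node at (6,1){13};\node at (6,-1){13};\node at (6,2){2};\node at (6,-2){2};
\end{tikzpicture}
\caption{Each point is labeled with the indices $k$ of the sets $A_k$ that contain it. (left) A junction. (right) A crossing of $F_1$ and $F_2$.}\label{fig:sets}
\end{figure}

\section{Barycenters with Forest Input}\label{sec:bary}

For $p\in A_k$ and $q\in A_l$, where $k=l$ is allowed, define the \emph{reduced cost}
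\[ r_{kl}(p,q)=\|p-q\|^2-[p\text{ is an $l$-midpoint}]-[q\text{ is a $k$-midpoint}]. \]
A bracket equals $1$ if its condition holds and $0$ otherwise. The pair is \emph{tight} if $r_{kl}(p,q)=0$.

\begin{lemma}[Tight Pairs]\label{lm:pairs}
The reduced cost is a nonnegative integer. The pair is tight exactly in the following cases.
\begin{enumerate}
\item[(a)] $p=q$.
\item[(b)] $p$ is an $l$-midpoint and $q$ is an endpoint of its edge, or $q$ is a $k$-midpoint and $p$ is an endpoint of its edge.
\item[(c)] $p$ is an $l$-midpoint, $q$ is a $k$-midpoint, and $\|p-q\|^2=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If both brackets vanish, the claim is clear. Otherwise $p\ne q$, since $A_l$ contains no $l$-midpoint and $A_k$ contains no $k$-midpoint. The integer points at distance $1$ from a midpoint are the two endpoints of its edge and two centers of grid squares. The latter belong to none of the sets. This settles the case of one nonzero bracket. It also shows that distinct midpoints have squared distance at least $2$, which settles the case of two. \qed
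\end{proof}

A \emph{junction tuple} has all entries equal to one junction. For an edge $f=uv$ of $F_k$, an \emph{$f$-tuple} has $s_i\in\{u,v\}$ for all $i\in G_k$, and all its other entries equal the midpoint of $f$. It is \emph{pure} if its entries in $G_k$ agree. Junction tuples also count as pure. We call junction tuples and $f$-tuples \emph{admissible}. In an admissible tuple, all cross pairs are tight, and all pairs are tight if and only if the tuple is pure.

\begin{lemma}[Admissible Tuples]\label{lm:tuples}
If $(s_i,s_j)$ is tight for all $ij\in E$, then $s$ is admissible.
\end{lemma}

\begin{proof}
If all entries are vertices, they coincide by Lemma \ref{lm:pairs}. The common point lies in all three forests, so it is a junction.

Otherwise, after renaming the colors, some entry in $G_2$ is the midpoint $p$ of an edge $f$ of $F_1$. As $p$ is neither a vertex nor a $3$-midpoint, only case (a) can apply to this entry and an entry in $G_3$. So all entries in $G_3$ equal $p$. Exchanging the roles of $2$ and $3$, so do all entries in $G_2$.

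Let $i\in G_1$. Then $s_i\ne p$. If $s_i$ were a midpoint, case (c) would make it both a $2$-midpoint and a $3$-midpoint, which is impossible. So case (b) applies, and $s_i$ is an endpoint of $f$. \qed
\end{proof}

Deleting an edge $f=uv$ splits its tree into two parts. For $y\in\R^T$, let $y(u,f)$ be the sum of the $y_t$ over the junctions in the part that contains $u$.

\begin{lemma}[Plans on Admissible Tuples]\label{lm:plans}
Let $w$ be a plan that uses only admissible tuples, and let $y_t$ be its value on the junction tuple at $z_t$. Then $y$ is a fractional matching. For each edge $f=uv$ of $F_k$ and each $i\in G_k$, the $f$-tuples with $s_i=v$ have total value $y(u,f)$.

Conversely, every fractional matching arises in this way from exactly one plan that uses only pure tuples.
\end{lemma}

\begin{proof}
Fix $i\in G_k$, and let $w_i(v,f)$ be the total value of the $f$-tuples with $s_i=v$. Put $y_v=y_t$ if $v=z_t$, and $y_v=0$ if $v$ is not a junction. The constraints of $\Pi$ at the midpoint of $f$, and at a vertex $v$ of $F_k$, are
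\begin{equation}\label{eq:flow}
w_i(u,f)+w_i(v,f)=1,\qquad y_v+\sum_{f'\in F_k,\ f'\ni v}w_i(v,f')=1.
\end{equation}
A tree has one more vertex than it has edges. Summing the second equation over a tree therefore shows that its junctions have total value $1$. So $y$ is a fractional matching. Summing over the part that contains $u$ gives $y(u,f)+w_i(u,f)=1$, so $w_i(v,f)=y(u,f)$.

Conversely, let $y$ be a fractional matching. The values $w_i(v,f)=y(u,f)$ are nonnegative, do not depend on $i$, and satisfy \eqref{eq:flow}. They define a plan on the pure tuples, which is unique by the first part. \qed
\end{proof}

For $x\in Q$, let $w(x)$ be the plan on pure tuples given by Lemmas \ref{lm:triples} and \ref{lm:plans}. This map is affine and injective, and $w(x)$ is integral if and only if $x$ is. It remains to choose the displacements.

\begin{proof}[of Theorem \ref{thm:sim}]
Let $L$ be the least positive integer that is at least the sum of all entries of all $\ell_{ij}$, and put
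\[ \varepsilon=\frac{1}{20\,L\,m^{mn}}. \]

\noindent\textbf{I. The displacements.} Number the cross pairs from $1$ to $|E|$. Let $ij$ be the $h$-th one, with $i<j$ and $i\in G_k$, and let $c$ be a column of $M$. Consider the segment of $F_k$ that ends in the leaf $z_{t(c)}$, and let $\nu$ be a unit normal of it. On this segment, let $v$ be the vertex at distance $4h$ from $z_{t(c)}$, and let $f=uv$ be the edge whose midpoint is at distance $4h-1$. Note that $y(u,f)=y_{t(c)}=x_c$.

Move the point $v$ of $P_i$ by $\varepsilon\nu$. Move the midpoint of $f$, as a point of $P_j$, by $-\frac12\varepsilon(\ell_{ij})_c\,\nu$. We call these two points \emph{partners}. Do this for all $ij$ and $c$, and leave all other points in place. Every displacement has length at most $1/20$, so each measure still has $n$ distinct points. All coordinates have polynomial encoding size.

\smallskip
\noindent\textbf{II. The new reduced costs.} Let $p$ and $q$ be points of $P_i$ and $P_j$, for any $i\ne j$, with reduced cost $r$ and displacements $\delta_p,\delta_q$. Their new squared distance differs from
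\[ \tilde r_{ij}(p,q)=r+2\langle p-q,\delta_p-\delta_q\rangle-2\langle\delta_p,\delta_q\rangle \]
by a function of $p$ plus a function of $q$. Such terms contribute the same amount to every plan. So the optimal plans are the minimizers of
\[ \Psi(w)=\sum_{i<j}\lambda_i\lambda_j\Psi_{ij}(w),\qquad\Psi_{ij}(w)=\sum_sw_s\,\tilde r_{ij}(s_i,s_j). \]

If the pair is not tight, then $r\ge1$ and $\|p-q\|\le\sqrt{r+2}\le2r$. Hence $\tilde r_{ij}(p,q)\ge r-\frac25r-\frac1{200}\ge\frac12$.

If the pair is tight, then $\|p-q\|\le\sqrt2$. A moved point has distance at least $3$ from all other segments, and from all moved points except its partner. So if $p$ or $q$ is moved, both lie on one segment, and $p-q$ is perpendicular to both displacements. Moreover, both are moved only if they are partners. Thus $\tilde r_{ij}(p,q)=\varepsilon^2(\ell_{ij})_c$ for the partners that belong to $ij$ and $c$, and $\tilde r_{ij}(p,q)=0$ for all other tight pairs.

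In particular, all $\tilde r_{ij}$ are nonnegative. Suppose that $w$ uses only admissible tuples, and let $x\in Q$ correspond to its fractional matching. By Lemma \ref{lm:plans}, the tuples that contain both partners for $ij$ and $c$ have total value $x_c$. Therefore
\begin{equation}\label{eq:exact}
\Psi_{ij}(w)=\varepsilon^2\ell_{ij}^Tx\qquad\text{for all }ij\in E.
\end{equation}
The remaining terms $\Psi_{ij}(w)$ all vanish if and only if $w$ uses only pure tuples, that is, if and only if $w=w(x)$.

\smallskip
\noindent\textbf{III. The optimal plans.} Fix $\lambda\in\Delta_m$. Let $\mu$ be the smallest product $\lambda_i\lambda_j$ with $ij\in E$, and let $x^0$ be an anchor for a pair that attains it. By \eqref{eq:exact},
\[ \Psi(w(x^0))\le\mu\varepsilon^2L<\tfrac12\mu\,m^{-mn}. \]
If a vertex of $\Pi$ uses a tuple that is not admissible, then its value of $\Psi$ is at least $\frac12\mu\,m^{-mn}$, by Lemma \ref{lm:tuples} and \eqref{eq:den}. So the optimal vertices, and with them all optimal plans, use only admissible tuples.

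Let $w$ be optimal, and let $x\in Q$ correspond to it. By \eqref{eq:exact}, the plans $w$ and $w(x)$ have the same cross terms. So the other terms of $w$ must vanish, and $w=w(x)$. Finally, $\Psi(w(x))$ is $\varepsilon^2$ times the objective of the program at $\lambda$, for every $x\in Q$. \qed
\end{proof}

\section{The Shape of the Sparse Locus}\label{sec:shape}

A \emph{cross form} is a function $q(\lambda)=\sum_{ij\in E}q_{ij}\lambda_i\lambda_j$ with rational coefficients. In this section, we need Theorem \ref{thm:sim} only when $Q$ is a simplex.

\begin{lemma}[Lower Envelopes]\label{lm:env}
Consider a finite family of cross forms with nonnegative coefficients that includes a positive multiple of $\lambda_i\lambda_j$ for each $ij\in E$. Let some members be marked. Then one can construct in polynomial time uniform measures in $\Q^2$ whose sparse locus is the set of $\lambda\in\Delta_m$ at which a marked form attains the minimum of the family.
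\end{lemma}

\begin{proof}
Take a variable $x_q$ for each marked form $q$, and variables $x_q,x'_q,v_q$ for each unmarked one. Impose
\[ \sum_{q\text{ marked}}x_q+\sum_{q\text{ unmarked}}(x_q+x'_q)=1,\qquad x_q+v_q=x'_q+v_q=1\quad(q\text{ unmarked}). \]
Give $x_q$ and $x'_q$ the cost $q(\lambda)$, and give $v_q$ the cost $0$. Then $Q$ is a simplex with one vertex of cost $q(\lambda)$ for each form $q$. Since $x_q=x'_q\le\frac12$ for unmarked $q$, the integral points of $Q$ are the vertices of the marked forms. The multiples of $\lambda_i\lambda_j$ provide the anchors. Apply Theorem \ref{thm:sim}. \qed
\end{proof}

\subsection{Three Measures}

Let $m=3$. By \eqref{eq:rho}, cross forms are linear forms in $a=\rho(\lambda)$, up to a common positive factor. For a plan $w$, define $D(w)\in\R^3$ by $D_k(w)=\sum_sw_s\|s_i-s_j\|^2$, where $\{i,j,k\}=\{1,2,3\}$. By \eqref{eq:cost}, the optimal plans minimize $a^TD(w)$. So a vertex $w$ of $\Pi$ is optimal exactly when $a$ lies in the rational polytope
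\begin{equation}\label{eq:region}
K(w)=\{a\in\overline{\Delta_3}:a^TD(w)\le a^TD(w')\text{ for all vertices $w'$ of }\Pi\}.
\end{equation}

\begin{proof}[of Theorem \ref{thm:three}]
$(\Rightarrow)$ The set $R$ is the intersection of $\Delta_3$ with the union of the $K(w)$ over all integral plans $w$. This is (i).

For (ii), consider a point $a^0$ with, say, $a^0_1=0$ and $a^0_2,a^0_3>0$. Combining optimal matchings of $P_1$ to $P_2$ and of $P_1$ to $P_3$ gives a plan that minimizes $D_2$ and $D_3$ simultaneously. Hence all vertices that minimize $(a^0)^TD$ have the same values of $D_2$ and $D_3$. For $a\in\Delta_3$ near $a^0$, only these vertices can be optimal. As $a_1>0$, the optimal ones are those among them with least $D_1$. This set does not depend on $a$, which proves (ii).

\smallskip
$(\Leftarrow)$ It suffices to treat $d=2$. By (i), there are rational linear forms $h_1,\dots,h_p$ on $\R^3$ whose signs at $a\in\Delta_3$ determine whether $a\in R$. A \emph{cell} is a nonempty set consisting of all points of $\Delta_3$ with a given sign vector. With $e_1,e_2,e_3$ the corners of the triangle, define
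\[ q_\sigma(a)=\sum_{j=1}^p\Big(\sum_{k=1}^3|h_j(e_k)|\,a_k-\sigma_jh_j(a)\Big)\quad(\sigma\in\{\pm1\}^p),\qquad g=\min_\sigma q_\sigma. \]
Each $q_\sigma$ has nonnegative coefficients. The minimum at $a$ is attained exactly by those $\sigma$ with $\sigma_jh_j(a)=|h_j(a)|$ for all $j$. So the set of minimizing $\sigma$ determines the cell of $a$. Also, $g$ is linear on the closure of each cell and vanishes at the corners.

Let $B$ be the boundary of $R$ relative to $\Delta_3$. It is a union of cells. By (ii), the closure of each of these cells is a polytope whose vertices are corners of the triangle or points of $\Delta_3$. Choose a positive integer $C$ such that $g(a)\le Ca_k$ for all $k$ at these finitely many vertices. By linearity,
\begin{equation}\label{eq:cap}
g(a)\le C\min_ka_k\qquad\text{for all }a\in B.
\end{equation}

Take the $q_\sigma$ and $Ca_1,Ca_2,Ca_3$ as an indexed family of unmarked forms. For $a\in\Delta_3$, let $J(a)$ be the set of indices that attain the minimum of this family. The points with a given value $J(a)=J$ form a convex set, the \emph{class} of $J$.

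Every class is contained in $R$ or disjoint from $R$. Indeed, if $J$ contains some $\sigma$, then $J$ determines the cell of $a$. If it does not, then the class avoids $B$ by \eqref{eq:cap}, and the claim follows because the class is connected.

For each nonempty class contained in $R$, with index set $J$, add the average $q_J$ of the forms in $J$ as a marked form. This does not change the minimum of the family, and $q_J$ attains the minimum at $a$ if and only if $J\subseteq J(a)$. So a marked form attains the minimum at every $a\in R$. Conversely, suppose $J\subseteq J(a)$, and pick $a'$ in the class of $J$. All points strictly between $a$ and $a'$ lie in that class, and hence in $R$. Since $R$ is closed in $\Delta_3$, we get $a\in R$. Lemma \ref{lm:env} now gives the measures. \qed
\end{proof}

\subsection{Many Measures}

For $m\ge4$, the products $\lambda_i\lambda_j$ satisfy nonlinear relations. We use these to multiply.

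\begin{lemma}\label{lm:quad}
Let $b_1,\dots,b_p$ be cross forms, and let $Y$ be the set of $\lambda\in\Delta_m$ at which all of them are nonnegative. Suppose a positive integer $\kappa$ is given with $\lambda_i\le\kappa\lambda_j$ on $Y$ for all $i,j$. Then one can construct in polynomial time uniform measures in $\Q^2$ with sparse locus $Y$.
\end{lemma}

\begin{proof}
Let the integer $H\ge1$ bound the absolute values of all coefficients, and put $q=H\sum_{ij\in E}\lambda_i\lambda_j$. Apply Lemma \ref{lm:env} with $q$ marked, and with the unmarked forms $q+b_1,\dots,q+b_p$ and $H|E|\kappa^2\lambda_i\lambda_j$ for $ij\in E$. If $q$ attains the minimum, then $\lambda\in Y$. The converse holds by the choice of $\kappa$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:many}]
Let $\gamma\ge1$ bound the degrees, and write $f_h=\sum_\alpha f_{h,\alpha}\xi^\alpha$. We name the weights by group. The group $G_1$ has weights $\mu_1,\dots,\mu_N,\mu_0$, which are $\lambda_1,\dots,\lambda_{N+1}$. The group $G_2$ has a weight $\eta_\alpha$ for each exponent vector with $|\alpha|\le\gamma$. The group $G_3$ has a single weight $\tau$. Let $Y$ be defined by
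\begin{gather*}
\mu_0(\eta_0-\tau)=0,\qquad\tau(\eta_0-\mu_0)=0,\qquad\mu_0\eta_{\alpha+e_j}=\mu_j\eta_\alpha\quad(|\alpha|<\gamma),\\
\tau(2\mu_j-\mu_0)\ge0,\qquad\tau(2\mu_0-\mu_j)\ge0,\qquad\mu_0\sum_\alpha f_{h,\alpha}\eta_\alpha\ge0,
\end{gather*}
for $1\le j\le N$ and $1\le h\le r$, where $e_j$ is the $j$-th unit vector. Only cross forms occur, and each equation is a pair of inequalities.

Put $\xi_j=\mu_j/\mu_0$. The equations say that $\tau=\mu_0$ and $\eta_\alpha=\mu_0\xi^\alpha$. The inequalities then say that $\xi\in Z$. Since the weights sum to $1$, they are continuous functions of $\xi$. So $\lambda\mapsto\xi$ is a homeomorphism from $Y$ onto $Z$. Lemma \ref{lm:quad} applies with $\kappa=4^\gamma$.

For the last claim, take the groups $\{1,2\},\{3\},\{4\}$, the value $\kappa=2$, and the equations $\lambda_4(\lambda_1-\lambda_3)=0$, $\lambda_3(\lambda_2-\lambda_4)=0$, and $\lambda_1\lambda_3=2\lambda_2\lambda_4$. \qed
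\end{proof}

\section{The Complexity of Varying the Weights}\label{sec:complexity}

Theorems \ref{thm:exp} and \ref{thm:awp} use programs with one parameter. For $m=3$, put $\theta(\lambda)=4a_1-1$, where $a=\rho(\lambda)$. For $\theta\in[0,1]$, let
\[ \lambda^\theta=\rho\Big(\frac{1+\theta}4,\frac{3-\theta}8,\frac{3-\theta}8\Big). \]
This weight vector has parameter $\theta$ and satisfies $\lambda_2=\lambda_3$. All its coordinates $a_k$ are at least $\frac14$.

\begin{lemma}\label{lm:param}
Let $M$ be a $0/1$ matrix without zero columns, let $Q=\{x\ge0:Mx=\one\}$ be nonempty, and let $c(\theta)=c^0+\theta c^1$ with rational vectors $c^0,c^1$. One can construct in polynomial time three uniform measures in $\Q^2$ and an injective map $w:Q\to\Pi$, with $w(x)$ integral exactly when $x$ is, such that the following hold.
\begin{enumerate}
\item For $\theta\in[0,1]$, the optimal plans at $\lambda^\theta$ are the images of the minimizers of $c(\theta)$ over $Q$.
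\item For all $\lambda\in\Delta_3$, if $c(\theta(\lambda))$ has an integral minimizer over $Q$, then $\lambda\in\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell_{23}=c^0+3c^1$ and $\ell_{13}=\ell_{12}=c^0-c^1$, so that $a_1\ell_{23}+a_2\ell_{13}+a_3\ell_{12}=c(\theta(\lambda))$. Add an integer multiple of $M^T\one$ to all three vectors to make them nonnegative. This changes the objective by a constant on $Q$. Let $C$ be the sum of all their entries, rounded up. Then the objective is at most $C$ on $Q$.

Append three all-ones columns to $M$, and give the $k$-th one the cost $(4C+1)a_k$. The new polytope is the convex hull of $Q\times\{0\}$ and three unit vectors, which are integral anchors. Apply Theorem \ref{thm:sim}. At $\lambda^\theta$, each anchor costs more than $C$, which gives the first claim. At any $\lambda$, either an anchor is optimal or all minimizers over $Q$ are, which gives the second. \qed
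\end{proof}

\subsection{Exponentially Many Optimal Plans}

General parametric linear programs can have exponentially many breakpoints \cite{mu}. We need an example in set partitioning form with linear size and bounded width. We derive one from the approximation of a parabola by iterated tent maps, as used by Yarotsky \cite{ya}.

\begin{proof}[of Theorem \ref{thm:exp}]
Consider the following equations in nonnegative variables:
\begin{align*}
&u_j+v_j=1,\qquad u'_j+v_j=1,\qquad u_j+u'_j+\bar g_j=1&&(0\le j\le N),\\
&u_j+s_j+\bar g_{j-1}=1,\qquad u_j+s'_j+u_{j-1}+u'_{j-1}=1&&(1\le j\le N).
\end{align*}
Put $g_j=2u_j$. These values determine all variables. With $\tau(g)=\min(2g,2-2g)$, the feasible set is described by $0\le g_0\le1$ and $0\le g_j\le\tau(g_{j-1})$. We minimize
\[ (1-2\theta)g_0-\sum_{j=1}^N4^{-j}g_j. \]

Let $V_N(g)$ be the maximum of $\sum_{j=1}^N4^{-j}g_j$ subject to $g_0=g$. We claim that the maximizer is unique, and that $V_N$ is the piecewise linear interpolant of $g-g^2$ at the multiples of $2^{-N}$. This holds for $N=0$. For $N\ge1$,
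\[ V_N(g)=\tfrac14\max\{g_1+V_{N-1}(g_1):0\le g_1\le\tau(g)\}. \]
By induction, $g_1+V_{N-1}(g_1)$ interpolates $2g_1-g_1^2$, so it is strictly increasing on $[0,1]$. The unique maximizer is therefore $g_1=\tau(g)$. The map $\tau$ sends each interval between consecutive multiples of $2^{-N}$ affinely onto one between consecutive multiples of $2^{-N+1}$. Together with $\frac14(2\tau(g)-\tau(g)^2)=g-g^2$, this proves the claim.

After optimizing over $g_1,\dots,g_N$, the objective is thus the interpolant of $g_0^2-2\theta g_0$. For each of the $2^N+1$ multiples $\theta$ of $2^{-N}$ in $[0,1]$, the program has a unique minimizer, and it satisfies $g_0=\theta$. Lemma \ref{lm:param} turns these minimizers into distinct essential plans.

With the rows ordered by $j$, the matrix has $O(N)$ ones and bounded width, also after the three columns are appended. Hence $n=O(N)$. All costs are multiples of $4^{-N}$, and $L=O(N)$ in the proof of Theorem \ref{thm:sim}. Scaling by $2\cdot4^N/\varepsilon=2^{O(N)}$ gives integer coordinates of $O(N)$ bits.

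For the upper bound, note that different essential plans are vertices with different vectors $D(w)$. The entries of such a vector lie in $[0,n2^{2b+3}]$. By \eqref{eq:den}, they have a common denominator of at most $3^{3n}$. There are $2^{O(n+b)}$ such vectors. \qed
\end{proof}

\subsection{The All Weights Problem}

We need a program whose optimum runs through all $0/1$ vectors as $\theta$ varies, and which has an integral optimum for every $\theta$. The one below is a parametric minimum cut problem in disguise. Carstensen \cite{ca} first showed that such problems can have exponentially many breakpoints.

For $x,x'\in\{0,1\}^N$, put $\omega=2^{-N-5}$ and $\tau_i(x)=2^{-i}+\sum_{j<i}2^{-j}x_j$, and define
\[ H_\theta(x,x')=\sum_{i=1}^N\omega^i\big[x_i(\tau_i(x')-\theta)+x'_i(\tau_i(x)-\theta)\big]. \]

\begin{lemma}\label{lm:counter}
For $\xi\in\{0,1\}^N$ and $\theta_\xi=2^{-N-1}+\sum_j2^{-j}\xi_j$, the unique minimizer of $H_{\theta_\xi}$ is $(\xi,\xi)$.
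\end{lemma}

\begin{proof}
Compare $(x,x')\ne(\xi,\xi)$ with $(\xi,\xi)$. Let $i$ be the first index at which $x$ or $x'$ differs from $\xi$. The earlier summands agree, and $\tau_i(x)=\tau_i(x')=\tau_i(\xi)$. The number $\tau_i(\xi)-\theta_\xi$ is at least $2^{-N-1}$ if $\xi_i=0$, and at most $-2^{-N-1}$ if $\xi_i=1$. So the $i$-th summand increases by at least $\omega^i2^{-N-1}$. Every bracket lies in $[-2,2]$, so the later summands decrease by at most $8\omega^{i+1}=\omega^i2^{-N-2}$ in total. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:awp}]
\textbf{Hardness.} For a 3-CNF formula $\psi$, it is $\Pi_2^p$-complete to decide whether every $\xi\in\{0,1\}^N$ has a Boolean vector $\zeta$ such that $\psi(\xi,\zeta)$ holds \cite{st}.

Take variables with $x_i+\bar x_i=1$, $x'_i+\bar x'_i=1$, and $z_j+\bar z_j=1$. Here $x$ represents $\xi$ and $z$ represents $\zeta$. For $i\ne j$ in $\{1,\dots,N\}$, add four variables with
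\[ y_{ij}^{11}+y_{ij}^{10}+y_{ij}^{01}+y_{ij}^{00}=1,\qquad y_{ij}^{11}+y_{ij}^{10}+\bar x_i=1,\qquad y_{ij}^{11}+y_{ij}^{01}+\bar x'_j=1. \]
These equations imply $y_{ij}^{11}\ge\max(0,x_i+x'_j-1)$. For binary $x,x'$, they have a unique nonnegative solution. It is integral and has $y_{ij}^{11}=x_ix'_j$.

For each clause, let $\bar l_1,\bar l_2,\bar l_3$ be the variables that represent the negations of its literals. Add new variables with
\[ s_1+s_2+s_3+u+u'=1,\qquad u+v=u'+v=1,\qquad s_h+s'_h+\bar l_h=1\quad(h=1,2,3). \]
These equations can always be satisfied with $u=u'=\frac12$. In an integral solution, $u=u'=0$. So for binary $x$ and $z$, they have an integral solution if and only if the clause is satisfied.

Let $c(\theta)$ be the linear objective obtained from $H_\theta$ by replacing each product $x_ix'_j$ with $y_{ij}^{11}$. All these products have positive coefficients. Given a feasible point, draw $U$ uniformly from $(0,1)$, and put $X_i=[U\le x_i]$ and $X'_j=[U\ge1-x'_j]$. Then $(X,X')$ has mean $(x,x')$, and $X_iX'_j$ has mean $\max(0,x_i+x'_j-1)$. So the mean of $H_\theta(X,X')$ is at most the cost of the point. Also, every binary pair extends to a feasible point of cost $H_\theta$. Hence, for every real $\theta$, the optimal value is $\min H_\theta$, and the part $(x,x')$ of any optimal point is a convex combination of minimizers of $H_\theta$.

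Apply Lemma \ref{lm:param}. If every $\xi$ has a suitable $\zeta$, then for every $\theta$ a minimizer of $H_\theta$ extends to an integral optimal point. So $\Lambda=\Delta_3$. If some $\xi$ has none, then by Lemma \ref{lm:counter} all optimal points at $\theta_\xi$ have $x=\xi$. None of them is integral, so $\lambda^{\theta_\xi}\notin\Lambda$.

\smallskip
\textbf{Containment.} By \eqref{eq:den}, each inequality in \eqref{eq:region} has polynomial encoding size. The corresponding lines cut $\Delta_3$ into open convex regions, on each of which the set of optimal vertices is constant. The complement of $\rho(\Lambda)$ is open, so if it is nonempty, it contains one of these regions. The average of three vertices of that region lies in the region and has polynomial encoding size. It therefore suffices to quantify over all rational $\lambda$ of polynomial size.

For such $\lambda$, the statement $\lambda\in\Lambda$ is in NP: guess an integral plan, and compare its cost with the optimum of a linear program in $n^3$ variables. So AWP is in $\Pi_2^p$ for $m=3$. \qed
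\end{proof}

\subsection{The Some Weight Problem}

We use two known facts. First, it is $\exists\R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in $[\frac12,2]$ \cite[Theorem 7]{aam}. Second, a problem is in $\exists\R$ if its YES-instances are those that have a certificate of polynomially many reals and integers, verifiable in polynomial time on a real RAM \cite[Theorem 2]{ehm}.

\begin{proof}[of Theorem \ref{thm:swp}]
Let $m=3$. The NP-complete exact cover problem \cite{gj} asks whether $Q=\{x\ge0:Mx=\one\}$ has an integral point. We may assume that $M$ has no zero columns and, by linear programming, that $Q\ne\emptyset$. With all costs zero, the instance is anchored, and Theorem \ref{thm:sim} reduces it to SWP.

For containment in NP, suppose $K(w)$ meets $\Delta_3$ for an integral plan $w$. Then the relative interior of $K(w)$ lies in $\Delta_3$. It contains the average of at most three vertices of $K(w)$, which has polynomial encoding size. This point and $w$ form a certificate.

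Now let $m$ be part of the input. The construction for Theorem \ref{thm:many} takes polynomial time when $\gamma=2$. So SWP is $\exists\R$-hard by the first fact.

For containment in $\exists\R$, guess $\lambda\in\Delta_m$, the $n$ tuples of an integral plan, and real numbers $u_i(p)$ for $p\in\supp(P_i)$. By linear programming duality, the plan is optimal if and only if the $u_i(p)$ can be chosen so that $c_\lambda(s)-\sum_iu_i(s_i)$ vanishes on its tuples and is nonnegative on $S^*$. We check nonnegativity by the method of Altschuler and Boix-Adser\`a \cite{ab1}. By \eqref{eq:cost},
\[ \min_{s\in S^*}\Big(c_\lambda(s)-\sum_iu_i(s_i)\Big)=\min_{y\in\R^2}\sum_i\ \min_{p\in\supp(P_i)}\big(\lambda_i\|y-p\|^2-u_i(p)\big). \]
Two of the inner functions with the same $i$ differ by a nonconstant affine function of $y$. This gives at most $mn^2$ lines, whose $O(m^2n^4)$ open regions can be listed in polynomial time on a real RAM. On each region, and by continuity on its closure, one tuple attains all inner minima. Hence one of these tuples attains the minimum on the left, and it suffices to check them. \qed
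\end{proof}

\section{Further Open Questions}\label{sec:open}

For every $m$, the sparse locus is a finite union of sets defined by non-strict linear inequalities in the products $\lambda_i\lambda_j$. Our construction controls only the coefficients of cross pairs. An exact description like Theorem \ref{thm:three} remains open for each $m\ge4$.

Second, our displacements have polynomial encoding size but are exponentially small. We do not know whether the $\Pi_2^p$-hardness and $\exists\R$-hardness persist for integer coordinates of polynomial magnitude.

Finally, Theorem \ref{thm:exp} shows that the largest number of essential plans of three planar measures is $2^{\Theta(n)}$ for coordinates of $O(n)$ bits. For arbitrary coordinates, counting the vertices of $\Pi$ gives the upper bound $2^{O(n\log n)}$. It is open which of the two rates is correct in that case.

\begin{thebibliography}{99}
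\bibitem{aam} M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is $\exists\R$-complete. In \emph{Proc. STOC}, 2018. arXiv:1704.06969.
\bibitem{ac} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43:904--924, 2011.
\bibitem{ab1} J. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters can be computed in polynomial time in fixed dimension. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{ab2} J. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.}, 4:179--203, 2022.
\bibitem{abm} E. Anderes, S. Borgwardt, and J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. \emph{Math. Methods Oper. Res.}, 84:389--409, 2016.
\bibitem{bp} S. Borgwardt and S. Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. \emph{J. Comb. Optim.}, 41:736--761, 2021. arXiv:1910.07568.
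\bibitem{ca} P. Carstensen. Complexity of some parametric integer and network programming problems. \emph{Math. Programming}, 26:64--75, 1983.
\bibitem{do} J. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.}, 17:806--821, 2006.
\bibitem{ep} P. Emami and B. Pass. On the existence of Monge solutions to multi-marginal optimal transport with quadratic cost and uniform discrete marginals. arXiv:2401.12417, 2024.
\bibitem{ehm} J. Erickson, I. van der Hoog, and T. Miltzow. Smoothing the gap between NP and $\exists\R$. In \emph{Proc. FOCS}, 2020. arXiv:1912.02278.
\bibitem{gj} M. Garey and D. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{hi} T. Horiyama, T. Ito, K. Nakatsuka, A. Suzuki, and R. Uehara. Packing trominoes is NP-complete, \#P-complete and ASP-complete. In \emph{Proc. CCCG}, 2012.
\bibitem{mn} N. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry -- Rohlin Seminar}, Lecture Notes in Math. 1346. Springer, 1988.
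\bibitem{mu} K. Murty. Computational complexity of parametric linear programming. \emph{Math. Programming}, 19:213--219, 1980.
\bibitem{sw} F. Spieksma and G. Woeginger. Geometric three-dimensional assignment problems. \emph{European J. Oper. Res.}, 91:611--618, 1996.
\bibitem{st} L. Stockmeyer. The polynomial-time hierarchy. \emph{Theoret. Comput. Sci.}, 3:1--22, 1976.
\bibitem{ya} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
\end{thebibliography}

\end{document}
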